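# A Short Proof of the Robust Safe Set Guarantee with a Corrected Minimum-Effort Clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Safe Set Algorithm of Noren, Zhao and Liu supervises an adaptive controller when the input matrix is uncertain. Their main theorem asserts safety and minimum control effort under four conditions. We give a short proof based on one gradient step and one Cauchy–Schwarz inequality. Under the same conditions, on an open state space, every trajectory that starts in the safe set with a nonpositive composite safety index remains safe. As in their optimality lemma, the overriding control is taken to be zero whenever zero is safe. The minimum-effort clause is false in its published generality, and we determine exactly when it holds. It holds for compact convex uncertainty sets, and for every uncertainty set allowed by the theorem if the algorithm searches the closed convex hull.

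## 1. INTRODUCTION

An adaptive system must act before it knows its own model. A common way to keep it safe is to monitor a scalar safety index and override the nominal control when the index has to decrease, as in Liu and Tomizuka (2014). Noren et al. (2021) extended this approach to uncertain input matrices with the Robust Safe Set Algorithm (RSSA). Their Theorem 1 states that RSSA keeps the state safe with minimum effort.

The only proof of that theorem known to us is the original one. It combines a case analysis at the boundary of the safe set, a feasibility estimate, and a minimax computation. Two points are left unsettled. First, the case analysis treats only transversal exits and assumes that the safety constraint is enforced when the index is zero, although the algorithm intervenes only when the index is positive. Second, the minimax computation compares only controls parallel to the Lie derivative of some candidate model.

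Later work has concentrated on computing robust controls. Buch et al. (2021) use cone programming for sector-bounded uncertainty. Wei et al. (2022) express the constraint through the set of possible Lie derivatives, convexify that set, and apply cutting planes. Tan et al. (2026, Theorem 2) prove that such a convexification leaves the feasible controls unchanged.

This paper proves the guarantee from two short lemmas. The first shows that a path along which the index is nonpositive cannot leave the safe set. It involves neither the controller nor the uncertainty, and it replaces the boundary case analysis. The second solves the minimax by taking the point of a convex hull nearest to the origin. Safety follows on an open state space, for safe initial states with nonpositive composite index, and with a zero override whenever zero is safe. Minimum effort cannot be proved as published, because it has a counterexample. We prove the restricted optimality that the original argument supports, an exact criterion for full optimality, and full optimality of the convexified algorithm.

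The ingredients are classical. The duality between a best margin and a nearest point is familiar from classification, see Bennett and Bredensteiner (2000). Pushing a trajectory into the interior of a constraint set is a device of state-constrained control, see Soner (1986). Barrier conditions imposed only outside a set appear in Maghenem and Sanfelice (2021). Chen et al. (2023, Lemma 2) apply the elementary integration argument of Appendix C to safety indices.

## 2. PROBLEM DESCRIPTION

Let $\mathcal X\subseteq\mathbb R^n$ be open. We study
$$
\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m, \tag{1}
$$
where $f$ is known and $g$ is uncertain. An adaptive controller supplies a reference input $u^r$, a set $\Sigma_g(x)$ of candidate values of $g(x)$, and an uncertainty penalty $\phi_\alpha(t)$. All three may vary with time. The state should remain in the safe set $\mathcal X_S=\{x:\phi_0(x)\le0\}$, where $\phi_0$ is continuous.

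The supervisor switches between controls, so the closed-loop vector field $F(t,x)$ can be discontinuous. By a *trajectory* we mean an absolutely continuous map $x:[0,T]\to\mathcal X$ such that, for almost every $t$, the velocity $\dot x(t)$ is a convex combination of limits $\lim_k F(t,z_k)$ with $z_k\to x(t)$. This includes ordinary solutions, for which $\dot x=F(t,x)$ almost everywhere. When $F$ is locally bounded, it also includes the sliding solutions of Filippov (1988).

## 3. REVIEW OF ROBUST SAFE CONTROL

This section restates the construction of Noren et al. (2021). Fix $\eta>0$ and a smooth safety index $\phi:\mathcal X\to\mathbb R$. Call an absolutely continuous path in $\mathcal X$ *admissible* if it starts in $\mathcal X_S\cap\{\phi\le0\}$ and satisfies, almost everywhere,
$$
\dot\phi\le-\eta\quad\text{whenever }\phi\ge0. \tag{2}
$$
As in the original definition, such a path need not obey (1). Let $X(\phi)$ be the set of states reached by admissible paths.

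**Definition 1 (Valid safety index).** The index $\phi$ is valid if 1) $L_g\phi=g^{\mathsf T}\nabla\phi\ne0$, and 2) $X(\phi)\subseteq\mathcal X_S$.

The composite index is $\psi=\phi+\phi_\alpha$. At a given time and state, put
$$
b=\nabla\phi\cdot f+\dot\phi_\alpha+\eta,\qquad
V=\{L_g\phi: g\in\Sigma_g(x)\},\qquad
h(w)=\inf_{v\in V}v\cdot w .
$$
A control gives $\dot\psi\le-\eta$ for every candidate model exactly when $b+v\cdot u\le0$ for all $v\in V$. The robustly safe controls therefore form the set
$$
\bar{\mathcal U}_S=\{u: h(-u)\ge b\}. \tag{3}
$$
The uncertainty is required to satisfy, for some $\alpha\in(0,1]$ and $\beta>0$,
$$
v\cdot w\ge\alpha\|v\|\|w\|,\qquad \|v\|\ge\beta\qquad\text{for all }v,w\in V. \tag{4}
$$

Write $b_+=\max(b,0)$, and let $K$ be the closed convex hull of $V$. We state the algorithm with a search set $W$, which is either $V$ or $K$.

> **Algorithm 1 (RSSA with search set $W$).**
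> 1. Obtain $u^r$, $\Sigma_g$ and $\phi_\alpha$ from the adaptive controller.
> 2. If $\psi\le0$ or $u^r\in\bar{\mathcal U}_S$, return $u^r$.
> 3. Otherwise choose $w^*\in W$ maximizing $h(w)/\|w\|$, and return the *override* $u^*=-b_+\,w^*/h(w^*)$.

The published algorithm is the case $W=V$, with $w^*$ and $h(w^*)$ denoted by $L_{g^*}\phi$ and $\alpha^*$. It presupposes that the maximum is attained, and for $W=V$ we do the same. The factor $b_+$ follows Lemma 3 of Noren et al. (2021), which prescribes zero control when $b\le0$. Their formula (14) omits this case. *Minimum effort* means that the override has the least norm in $\bar{\mathcal U}_S$.

## 4. ROBUST SAFE SET GUARANTEE

We first treat the safety index, then the override, and finally combine the two.

### 4.1 Paths with Nonpositive Index

A trajectory that slides along $\phi=0$ violates (2), so Definition 1 does not apply to it directly. One small gradient step moves the whole trajectory into $\{\phi<0\}$, where (2) imposes nothing.

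**Lemma 1 (Safety of sublevel paths).** *Let $\mathcal X$ be open and $\phi$ valid. An absolutely continuous path that starts in $\mathcal X_S$ and stays in $\{\phi\le0\}$ stays in $\mathcal X_S$.*

See Appendix A for the proof.

### 4.2 The Nearest Lie Derivative

Let $p$ be the point of $K$ nearest to the origin. It exists and is unique whenever $V$ is nonempty, since $K$ is closed and convex.

**Lemma 2 (Feasibility and effort).** *Let $V$ be nonempty and satisfy (4). Then:*

*(i) The override lies in $\bar{\mathcal U}_S$. It has the least norm among the elements of $\bar{\mathcal U}_S$ of the form $-cw$ with $c\ge0$ and $w\in W$.*

*(ii) The vector $p$ is nonzero, and the unique element of least norm in $\bar{\mathcal U}_S$ is*
$$
u_{\min}=-b_+\,p/\|p\|^2. \tag{5}
$$
*The override equals $u_{\min}$ if and only if $b\le0$ or $W$ contains a positive multiple of $p$.*

See Appendix B for the proof. We can now state the guarantee. Conditions 1)–4) are those of Noren et al. (2021, Theorem 1).

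**Theorem 1 (Safety and effort of Algorithm 1).** *Consider (1) on an open state space. Suppose that 1) $\Sigma_g(x)$ always contains the true $g(x)$, 2) condition (4) holds, 3) $\phi$ is valid, and 4) $\phi_\alpha$ is smooth and nonnegative. Run Algorithm 1 with $W=K$, or with $W=V$ and its maximum attained. Then:*

*(a) Every trajectory that starts with $x\in\mathcal X_S$ and $\psi\le0$ keeps both properties throughout its interval of definition.*

*(b) Every override has the least norm among the robustly safe controls $-cw$ with $c\ge0$ and $w\in W$.*

*(c) An override has the least norm among all robustly safe controls if and only if $b\le0$ or $W$ contains a positive multiple of $p$. This always holds for $W=K$. It holds for $W=V$ whenever $\Sigma_g(x)$ is compact and convex.*

See Appendix C for the proof. For $W=K$ the override is simply (5), so no minimax problem has to be solved.

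## 5. EXAMPLES AND THE ROBOTIC ARM

### 5.1 Need for the Qualifications

The following examples are not used in the proof. Each has $\eta=1$ and $\phi_\alpha=0$, and satisfies conditions 1)–4).

*The published minimum-effort clause can fail.* Take $\phi=\phi_0=x\in\mathbb R$, $u^r=0$, and
$$
\dot x=2u_1+u_2\cos\xi+u_3\sin\xi,\qquad \xi\in[0,2\pi].
$$
Here $b=1$ and $V=\{(2,\cos\xi,\sin\xi)\}$, so (4) holds with $\alpha=3/5$ and $\beta=\sqrt5$. Every $w\in V$ has $h(w)=3$, and the published override has norm $\sqrt5/3$. The control $(-1/2,0,0)$ is robustly safe and has the smaller norm $1/2$.

*The initial condition $\psi\le0$ cannot be dropped.* Take $\dot x=u$ in $\mathbb R^2$, with $\phi=x_1$, $\phi_0=x_1-x_2^2$ and $u^r=(-1,-1)$. The reference is always accepted. The trajectory from the safe state $(1,1)$ has $\phi_0=t(1-t)>0$ for $0<t<1$.

*The factor $b_+$ cannot be replaced by $b$.* Take $\dot x=-2+\xi u$ with $\xi\in[1,3]$ and true value $3$. Let $\phi=\phi_0=x$ and $u^r=1$. Then $b=-1$, and the altered override equals $1$. Hence $\dot x=1$ everywhere.

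*Openness cannot simply be omitted.* Take $\dot x=u$ on $\mathcal X=\{x\in\mathbb R^2:x_2\ge0\}$, with $\phi=x_2$, $\phi_0=x_1$ and $u^r=(1,0)$. No admissible path has positive duration, so $\phi$ is valid. The trajectory $(t,0)$ leaves the safe set without triggering an override.

### 5.2 The Two-Link Arm

The first example uses three inputs. With two inputs, the published override has minimum effort whenever $V$ is compact, connected and satisfies (4). Indeed, measure polar angles from a fixed element of $V$. By (4), the angles of $V$ fill a closed subinterval of $(-\pi/2,\pi/2)$. The nonnegative multiples of $V$ therefore form a closed convex sector. This sector contains $K$, and hence $p$, so Lemma 2 applies.

This covers the two-link arm of Noren et al. (2021), whose input matrix depends continuously on masses ranging over a box. Wherever (4) holds, the exact minimax control for that arm is optimal.

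The index used for the arm is $\phi=d_{\min}^2-d^2-k_1\dot d$, where $d$ is the distance to the obstacle and $k_1>0$. Admissible paths ignore the relation between $d$ and $\dot d$, so we do not claim Definition 1 for this index. Provided $d$ is smooth, it is not needed. Under conditions 1), 2) and 4), Appendix C gives $\phi\le0$ for the initial states of Theorem 1(a). Then $d<d_{\min}$ forces $\dot d>0$, and the same integration argument applied to $d_{\min}-d$ gives $d\ge d_{\min}$, as in Chen et al. (2023).

## 6. CONCLUSIONS AND LIMITATIONS

Under the conditions of Theorem 1, RSSA is safe because the composite index cannot become positive and paths with nonpositive index cannot leave the safe set. The least possible effort is $b_+/\|p\|$. The convexified algorithm always attains it, while the published search can miss it.

As in the original theorem, the inputs are unbounded and time is continuous. The result concerns trajectories for as long as they exist, and it does not assert their existence or uniqueness. Optimality refers to the norm of each override, not to a cost accumulated over time.

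## REFERENCES

Bennett, K.P. and Bredensteiner, E.J. (2000). Duality and geometry in SVM classifiers. In *International Conference on Machine Learning*.

Buch, J., Liao, S.-C., and Seiler, P. (2021). Robust control barrier functions with sector-bounded uncertainties. arXiv:2109.02537.

Chen, R., Zhao, W., and Liu, C. (2023). Safety index synthesis with state-dependent control space. arXiv:2309.12406.

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Liu, C. and Tomizuka, M. (2014). Control in a safe set: Addressing safety in human-robot interactions. In *ASME Dynamic Systems and Control Conference*.

Maghenem, M. and Sanfelice, R.G. (2021). Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions. *Automatica*, 124.

Noren, C., Zhao, W., and Liu, C. (2021). Safe adaptation with multiplicative uncertainties using robust safe set algorithm. *IFAC-PapersOnLine*, 54(20), 360–365. Version with proofs: arXiv:1912.09095.

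Soner, H.M. (1986). Optimal control with state-space constraint I. *SIAM Journal on Control and Optimization*, 24(3), 552–561.

Tan, X., Nanayakkara, R., Tabuada, P., and Ames, A.D. (2026). A duality-based optimization formulation of safe control design with state uncertainties. arXiv:2603.26999.

Wei, T., Kang, S., Zhao, W., and Liu, C. (2022). Persistently feasible robust safe control by safety index synthesis and convex semi-infinite programming. arXiv:2209.06896.

## Appendix A. PROOF OF LEMMA 1

Let $x$ be the path, fix a time $T$ in its domain, and put $y_s(t)=x(t)-s\nabla\phi(x(t))$. Since $x([0,T])$ is compact, for all small $s>0$ the path $y_s$ lies in $\mathcal X$ and Taylor's formula gives
$$
\phi(y_s(t))\le\phi(x(t))-\tfrac s2\|\nabla\phi(x(t))\|^2<0,\qquad 0\le t\le T .
$$
The last inequality is strict because $L_g\phi\ne0$ implies $\nabla\phi\ne0$.

Move straight from $x(0)$ to $y_s(0)$, fast enough that $\dot\phi\le-\eta$ at departure, and then follow $y_s$. This path is absolutely continuous and has $\phi<0$ after departure, so it is admissible. By validity, $\phi_0(y_s(T))\le0$. Letting $s\to0$ gives $\phi_0(x(T))\le0$. ∎

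## Appendix B. PROOF OF LEMMA 2

Any closed half-space that contains $V$ also contains $K$. We use this fact once in each part.

(i) By (4), $v\cdot w\ge\alpha\beta^2$ for all $v,w\in V$, and hence for all $v\in V$ and $w\in K$. Thus $h>0$ on $K$, and in particular $0\notin K$. For $w\in K$ and $c\ge0$, (3) says that $-cw$ is robustly safe exactly when $c\,h(w)\ge b$. The shortest such control is $-b_+w/h(w)$, with norm $b_+\|w\|/h(w)$. The choice $w=w^*$ minimizes this norm over $W$.

(ii) For $v\in K$, the function $\|p+s(v-p)\|^2$ on $[0,1]$ is smallest at $s=0$. Its derivative there gives $v\cdot p\ge\|p\|^2$, so $h(p)\ge\|p\|^2$. Also $h(w)\le p\cdot w$ for every $w$, because $p\in K$. By Cauchy–Schwarz,
$$
h(w)\le\|p\|\|w\|,\quad\text{with equality exactly when }w=cp,\ c\ge0. \tag{6}
$$

If $b\le0$, then $u^*=u_{\min}=0$ and we are done. Let $b>0$. Every $u\in\bar{\mathcal U}_S$ satisfies $b\le h(-u)\le\|p\|\|u\|$. By (6), equality holds throughout exactly for $u=u_{\min}$, which is therefore the unique minimizer. The override equals $u_{\min}$ exactly when $w^*$ is a positive multiple of $p$. By (6) again, these multiples are the maximizers of $h(w)/\|w\|$ over all $w\neq0$. So $w^*$ is one of them exactly when $W$ contains one. In particular, the maximum over $K$ is always attained. ∎

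## Appendix C. PROOF OF THEOREM 1

Parts (b) and (c) follow from Lemma 2, since $p\in K$, and $V=K$ when $\Sigma_g(x)$ is compact and convex.

For (a), Lemma 2 shows that the applied control lies in $\bar{\mathcal U}_S$ on the open region $\{\psi>0\}$. By condition 1), $\nabla\phi\cdot F+\dot\phi_\alpha\le-\eta$ there. This inequality passes to limits and convex combinations of velocities. Along a trajectory we therefore have $\dot\psi\le-\eta$ at almost every time when $\psi>0$.

If $\psi(t_1)>0$, integrating from the last zero of $\psi$ before $t_1$ would give $\psi(t_1)<0$. Hence $\phi\le\psi\le0$ throughout, and Lemma 1 keeps the trajectory in $\mathcal X_S$. ∎

*Remark.* The original proof treats ordinary solutions and takes the constraint to be enforced at $\psi=0$ as well. In that setting, neither Lemma 1 nor openness is needed. Once $\psi\le0$ is known, $\phi\ge0$ forces $\phi_\alpha=\psi=0$. As Noren et al. (2021) observe, $\dot\phi_\alpha\ge0$ at such a time, so $\dot\phi\le\dot\psi\le-\eta$. The trajectory is then itself admissible and lies in $X(\phi)\subseteq\mathcal X_S$.
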